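# BEYOND 2-REGULARITY: CONDITIONS FOR TANGENCY, REPRESENTATION AND SQUARE-ROOT COVERING THAT ARE EXACT IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of 2-regularity describes a mapping near a singular point through its second-order model, provided the derivative of this model is surjective. We replace surjectivity by a weaker, topological condition: the model equation must remain solvable under continuous perturbations acting along a complement of the image of that derivative. Under this condition we prove the tangent cone theorem, the representation theorem and the square-root covering estimate of Izmailov and Solodov, in Banach spaces and under the smoothness and splitting hypotheses of their representation theorem. We then prove converses. In finite dimensions, each of the three conclusions holds for all mappings with a Lipschitzian derivative and a given model if, and only if, the corresponding version of the condition is satisfied. The same is true in separable Hilbert spaces when the model is quadratic or the first derivative has a finite-dimensional null space. For finite-dimensional semialgebraic models, finitely many homotopy classes of maps between spheres decide whether the tangent cone formula holds for all such mappings. A quadratic example from $\mathbf R^7$ to $\mathbf R^5$ has tangent directions that are detected neither by 2-regularity nor by stability under arbitrary continuous perturbations.

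**Key words:** $C^{1,1}$-mapping, 2-regularity, tangent cone, representation theorem, covering, essential zero.

**AMS subject classifications.** 47J07, 46T20, 90C30, 55Q40.

# 1 Introduction

This paper asks which local properties of a nonlinear mapping at a singular point are forced by its derivatives of the first two orders. We consider three properties: tangency of a direction to the level set, reducibility of the mapping to its second-order model, and solvability under perturbations of the right-hand side.

Let $X$ and $Y$ be real Banach spaces, $V$ a neighborhood of $\bar x\in X$, and $F:V\to Y$ a differentiable mapping whose derivative is continuous at $\bar x$. Put $A=F'(\bar x)$. If $A$ is onto, the Lyusternik–Graves theorem settles all three questions. Otherwise, let $P$ be a projector parallel to $\operatorname{im}A$, and use the directional derivative of $PF'$ to define

$$\Psi(h)=A+(PF')'(\bar x;h),\qquad G(h)=Ah+\tfrac12(PF')'(\bar x;h)h. \tag{1.1}$$

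We call $G$ the *model* of $F$. The mapping $F$ is *2-regular* with respect to $h$ if $\Psi(h)$ is onto. Write

$$|y|_*=\max\{\|(I-P)y\|,\ \|Py\|^{1/2}\},\qquad y\in Y.$$

Our starting point is the following result. Its hypotheses are listed in Section 2.

**Theorem 1.1 (Izmailov and Solodov [21, Theorems 2.1, 3.1, 4.1])** *Let (H1)–(H5) hold with a cone $K$.*

*(a) If $h\in K$, $G(h)=0$ and $\Psi(h)$ is onto, then $h$ is tangent to $F^{-1}(F(\bar x))$ at $\bar x$. Moreover, $\operatorname{dist}(\bar x,F^{-1}(F(\bar x)+y))=O(|y|_*)$ as $y\to0$.*

*(b) If the operators $\Psi(h)$, $h\in K$, $\|h\|=1$, are uniformly surjective, then there is a mapping $\varphi$ with $\varphi(0)=\bar x$ and $\varphi'(0)=I$ such that $F(\varphi(x))=F(\bar x)+G(x)$ for all small $x\in K$.*

For smoother mappings, results of this kind go back to [24, 28, 6, 7]; see also [27, 11]. The subject has since developed in several directions. Existence of regular zeros of quadratic mappings is studied in [4], and inverse function theorems at abnormal points in [8]. Restricted smoothness and set-valued extensions are treated in [12, 15, 20]. Weighted truncations and higher-order models appear in [2, 25], again under a surjectivity assumption along a direction. In the standard second-order case, the smooth covering estimate of [25] is that of Theorem 1.1(a).

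Some results do without 2-regularity. Tangent directions at which it fails are investigated in [3] for smoother mappings, and [5] contains an inverse function theorem based on the degree of a quadratic mapping. For arbitrary *continuous* perturbations, persistence of zeros is a classical topological problem; see [19], and [13] for a complete criterion. That criterion does not answer our question. After rescaling, the difference between $F$ and $G$ is small together with its derivative, and a zero can survive all such perturbations while being removable by continuous ones (Example 2.1). We are not aware of an earlier necessary and sufficient condition for the conclusions of Theorem 1.1. The nearest precedent we know is Ize's homotopy characterization of bifurcation forced by the linear part [18].

The condition introduced here contains both surjectivity and topological persistence as extreme cases. We define it in Section 2, where we also state the result on tangent directions. Sections 3 and 4 contain the representation and covering theorems. The sufficiency parts hold under (H1)–(H5) and contain Theorem 1.1. Section 5 proves necessity under an additional hypothesis (H6), which covers finite-dimensional models defined on the whole space and quadratic models in separable Hilbert spaces. The main step there converts a merely continuous perturbation that removes solutions into one whose derivative is small and has a controlled Lipschitz constant. No assumption is made on the rank of $\Psi$ or on the structure of the solution set. Section 6 gives a finite test for semialgebraic models, and Section 7 an optimality condition.

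Our notation is as follows. The open ball is $B(x,r)$, the closed unit ball of $X$ is $\mathbb B_X$, and $\mathcal L(X,Y)$ is the space of bounded linear operators. Cones contain $0$ and need not be convex. The tangent cone to the level set is

$$\mathcal T(F)=\{h\in X\mid \operatorname{dist}(\bar x+th,F^{-1}(F(\bar x)))=o(t),\ t\to0+\}.$$

The contingent cone $\mathcal B(F)$ is defined by requiring the same along some sequence $t_k\to0+$. For a differentiable mapping $u$ on an open convex set $O$, put

$$[u]_O=\sup_O\|u\|+\sup_O\|u'\|+\operatorname{Lip}(u'|_O).$$

For the products used below, $[uv]_O\le C[u]_O[v]_O$ with an absolute constant $C$.

We shall use the following form of a known regularization result.

**Theorem 1.2 (Lasry and Lions [23])** *There is an absolute constant $C$ with the following property. For every bounded 1-Lipschitz real function $d$ on a Hilbert space, there is a differentiable function $\tilde d$ with $|\tilde d-d|\le1/2$, $\|\tilde d'\|\le C$ and $\operatorname{Lip}(\tilde d')\le C$.*

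# 2 Essential Directions and Tangent Cone

The following hypotheses are those of the representation theorem in [21]. They are assumed throughout.

(H1) $X$ and $Y$ are Banach spaces, and $V$ is a neighborhood of $\bar x\in X$.

(H2) $F:V\to Y$ has a Fréchet derivative on $V$, and this derivative is continuous at $\bar x$.

(H3) $Y=Y_1\oplus Y_2$, where $Y_1=\operatorname{im}A$ and $Y_2$ are closed subspaces. The projector onto $Y_2$ parallel to $Y_1$ is $P$.

(H4) $PF'$ is Lipschitzian on $V$ with a constant $L>0$.

(H5) $PF'$ is $B$-differentiable at $\bar x$ with respect to a cone $K$. That is, its directional derivatives exist on $K$, and $PF'(\bar x+x)=(PF')'(\bar x;x)+o(\|x\|)$ for $x\in K$.

If $K$ is a ray, (H5) asks for just one directional derivative. If $\dim X<\infty$, then (H5) with $K=X$ is equivalent to directional differentiability of $PF'$ at $\bar x$ [26].

Formula (1.1) defines $\Psi$ and $G$ on $K$. By (H4), $\Psi$ is $L$-Lipschitzian, and so $G$ is continuous. Also $(I-P)\Psi(x)=A$ and $(I-P)G(x)=Ax$. We put $T_2=\{h\in K\mid G(h)=0\}$.

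**Definition 2.1** *A* certificate *for $y\in Y$ with constant $\kappa>0$ is a pair $(S,D)$, where $S\subset K$ is bounded and $D:S\to\mathcal L(Y,Y)$ is continuous, such that:*

*(C1) $\kappa\mathbb B_Y\subset\Psi(x)\mathbb B_X+D(x)\mathbb B_Y$ for all $x\in S$;*

*(C2) for every continuous $w:S\to\mathbb B_Y$, the equation $G(x)+D(x)w(x)=y$ has a solution $x\in S$.*

*For $U\subset X$, let $e(y,U)$ be the supremum of the constants of certificates for $y$ with $S\subset U$. If there are none, let $e(y,U)=0$.*

**Definition 2.2** *An element $h\in K$ is* essential *if $e(G(h),B(h,\rho))>0$ for every $\rho>0$.*

Thus $D$ supplies the directions missing from $\operatorname{im}\Psi$, and solvability is required only under perturbations along $D$. Condition (C2) is purely topological, since $w$ is only required to be continuous. The field $D$ plays the role of the cokernel in the Lyapunov–Schmidt reduction, or of the obstruction spaces in [14]. Its rank may vary. Directly from the definition, the essential elements of each level set of $G$ form a relatively closed subset of it.

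If $\Psi(h)$ is onto, then $(\{h\},0)$ is a certificate for $G(h)$, with any $\kappa$ such that $\kappa\mathbb B_Y\subset\Psi(h)\mathbb B_X$. Hence 2-regular directions are essential. Other certificates come from homotopy classes.

**Proposition 2.1** *Let $\pi$ be a continuous projector of $Y$ onto a finite-dimensional subspace $E$. Let $\gamma:\mathbb B_{\mathbf R^k}\to K$, $k\geq1$, be continuous, with image $S$. Suppose that*

$$G(x)-y\in E,\qquad \operatorname{im}\Psi(x)+E=Y\qquad\forall x\in S.$$

*Suppose also that $G\circ\gamma-y$ restricts to a map $\mathbb S^{k-1}\to E\setminus\{0\}$ which is not null-homotopic. Then $(S,\varepsilon\pi)$ is a certificate for $y$ for all small $\varepsilon>0$.*

**Proof.** The operators $(\xi,w)\mapsto\Psi(x)\xi+\varepsilon\pi w$ are onto and depend continuously on $x$ in the compact set $S$. They are therefore uniformly surjective, which is (C1).

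Let $\varepsilon\|\pi\|$ be less than the minimum of $\|G\circ\gamma-y\|$ on the sphere. For continuous $w:S\to\mathbb B_Y$, the maps $(G+\varepsilon\pi w)\circ\gamma-y$ and $G\circ\gamma-y$ from the sphere to $E\setminus\{0\}$ are linearly homotopic. So the first is not null-homotopic, and must vanish somewhere in the ball. This is (C2). ∎

To state the converse results, let $\mathcal F$ be the class of mappings $\tilde F$ that are defined and have a Lipschitzian derivative near $\bar x$, and that satisfy

$$\tilde F(\bar x)=F(\bar x),\qquad\tilde F'(\bar x)=A,\qquad P\tilde F'(\bar x+x)=(PF')'(\bar x;x)+o(\|x\|),\quad x\in K.$$

They all satisfy (H1)–(H5), with the same $\Psi$ and $G$, and hence with the same certificates. For necessity we assume:

(H6) $X$ and $Y$ are separable Hilbert spaces, $K=X$, and either $\dim\ker A<\infty$ or $\Psi$ is affine.

In finite dimensions, (H6) just says that $K=X$. The mapping $\Psi$ is affine whenever $F$ is twice Fréchet-differentiable at $\bar x$.

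**Theorem 2.1** *Assume (H1)–(H5).*

*(a) Every essential $h\in T_2$ belongs to $\mathcal T(F)$. In particular, if $K\supset\ker A$ and essential elements are dense in $T_2\setminus\{0\}$, then $\mathcal T(F)=\mathcal B(F)=T_2$.*

*(b) Assume also (H6), and let $h\neq0$. Then $h\in\mathcal T(\tilde F)$ for every $\tilde F\in\mathcal F$ if, and only if, $h\in T_2$ and $h$ is essential.*

Part (a) is proved in Section 3, and part (b) in Section 5. The next example shows why neither of the extreme choices $D=0$ and $D=\varepsilon I$ is enough.

**Example 2.1** Let $X=\mathbf R\times\mathbf C^3$, $Y=\mathbf C\times(\mathbf C\times\mathbf R)$, $\bar x=0$ and $A=0$. Let $F$ have the quadratic model

$$G(s,z,u,v)=(su-z^2,\ \mathcal H(u,v)),\qquad \mathcal H(u,v)=(2u\bar v,\ |u|^2-|v|^2).$$

The Hopf map $\mathcal H$ vanishes only at $0$ and represents a generator of $\pi_3(\mathbb S^2)=\mathbf Z$ [16]. Thus $T_2$ is the $s$-axis. At $h=(s,0,0,0)$, $s\ne0$, the operator $\Psi(h)$ has corank 3. So no element of $T_2$ is 2-regular.

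Fix $s\neq0$ and take

$$E=\{0\}\times\mathbf C\times\mathbf R,\qquad S=\{(s,z,z^2/s,v)\mid |z|^2+|v|^2\le\delta^2\}.$$

On $S$ we have $\operatorname{im}\Psi+E=Y$ and $G=(0,\mathcal H(z^2/s,v))$. The map $(z,v)\mapsto(z^2/s,v)$ has degree 2. Hence the boundary map represents twice a generator of $\pi_3(\mathbb S^2)$, which is nonzero. Since $\delta$ is arbitrary, Proposition 2.1 shows that $h$ is essential. Therefore $\mathcal T(F)=\mathcal B(F)=T_2$ for every $F$ with this model. This cone has dimension 1, whereas near a 2-regular direction it would have dimension $7-5=2$.

On the other hand, $G(s,\cdot)$ is the composition of the degree 2 map $(z,u,v)\mapsto(su-z^2,u,v)$ with $I\times\mathcal H$. On a sphere about $0$ it represents twice an element of $\pi_5(\mathbb S^4)=\mathbf Z/2$ [16], that is, zero. So $G$ extends without zeros from $\{|s-1|\le1/2,\ \|(z,u,v)\|=\delta\}$ over the corresponding solid tube. By radial truncation, the extension can be taken of norm $O(\delta)$. Thus arbitrarily small continuous perturbations remove all zeros of $G$ in the slab $|s-1|\le1/2$.

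# 3 The Representation Theorem

For $t>0$, put

$$\Lambda_t=t(I-P)+t^2P,\qquad F_t(x)=\Lambda_t^{-1}(F(\bar x+tx)-F(\bar x)).$$

Then $G(tx)=\Lambda_tG(x)$ and $|\Lambda_ty|_*=t|y|_*$. We need three lemmas. The first is a rescaled form of [21, Lemmas 3.1, 3.2].

**Lemma 3.1** *For each $b>0$ there is a function $\omega$, with $\omega(t)\to0$ as $t\to0+$, such that*

$$\|F_t(x)-G(x)\|\le\omega(t),\qquad\|F_t'(x+\xi)-\Psi(x)\|\le\omega(t)+L\|\xi\|$$

*for all small $t$, all $x\in K\cap B(0,b)$ and all $\xi\in\mathbb B_X$.*

**Proof.** We have

$$\begin{aligned}F_t'(x+\xi)-\Psi(x)={}&(I-P)\big(F'(\bar x+t(x+\xi))-A\big)\\&+t^{-1}\big(PF'(\bar x+t(x+\xi))-PF'(\bar x+tx)\big)\\&+t^{-1}\big(PF'(\bar x+tx)-(PF')'(\bar x;tx)\big).\end{aligned}$$

The first and third terms tend to zero uniformly, by (H2) and (H5). The second has norm at most $L\|\xi\|$. This proves the second estimate.

The function $\tau\mapsto F_t(\tau x)-G(\tau x)$ on $[0,1]$ vanishes at $0$ and has derivative $(F_t'(\tau x)-\Psi(\tau x))x$. The first estimate follows after enlarging $\omega$. ∎

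In particular, if $K=X$, then $G$ is differentiable and $G'=\Psi$.

The next lemma uses the Lyusternik–Graves iteration with continuous dependence on a parameter, in the manner of Bartle and Graves [9].

**Lemma 3.2** *Let $(S,D)$ be a certificate for $y$ with constant $\kappa$, and let $r\in(0,1]$. Let $H$ be a differentiable mapping into $Y$, defined on an open set containing $S+r\mathbb B_X$, such that*

$$\|H(x)-G(x)\|\le\kappa r/2,\qquad\|H'(x+\xi)-\Psi(x)\|\le\kappa/4\qquad\forall x\in S,\ \xi\in r\mathbb B_X.$$

*Then $y\in H(S+r\mathbb B_X)$.*

**Proof.** Let $a>0$, and let $v:S\to Y$ be continuous with $\|v\|\le a$. We claim that there are continuous $\Delta\xi:S\to X$ and $\Delta w:S\to Y$ such that, on $S$,

$$\|\Delta\xi\|\le a/\kappa,\qquad\|\Delta w\|\le a/\kappa,\qquad\|\Psi\Delta\xi-D\Delta w+v\|\le a/4. \tag{3.1}$$

Indeed, at each point of $S$, (C1) gives two vectors that satisfy the first two bounds and make the last expression zero. By continuity, these vectors satisfy (3.1) near that point. The conditions (3.1) are convex in $(\Delta\xi,\Delta w)$, so a locally finite partition of unity on the metric space $S$ proves the claim.

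Put $\xi_0=0$, $w_0=0$, $a_j=2^{-j-1}\kappa r$, and

$$v_j(x)=H(x+\xi_j(x))-G(x)-D(x)w_j(x).$$

Then $\|v_0\|\le a_0$. Given $\|v_j\|\le a_j$, apply the claim to $v_j$ and $a_j$, and set $\xi_{j+1}=\xi_j+\Delta\xi$, $w_{j+1}=w_j+\Delta w$. All iterates have norm at most $\sum_ja_j/\kappa=r$. By the mean value inequality,

$$\|v_{j+1}\|\le\tfrac\kappa4\|\Delta\xi\|+\|\Psi\Delta\xi-D\Delta w+v_j\|\le a_{j+1}.$$

The iterates converge uniformly to continuous maps $\xi:S\to r\mathbb B_X$ and $w:S\to r\mathbb B_Y$ such that

$$H(x+\xi(x))=G(x)+D(x)w(x)\qquad\forall x\in S.$$

By (C2), the right-hand side equals $y$ at some $x\in S$. ∎

**Lemma 3.3** *Let $b,\kappa>0$ and $0<r\le\min\{1,\kappa/(8L)\}$. There is $t_0>0$ with the following property. If $(S,D)$ is a certificate for $y$ with constant $\kappa$, and $S\subset B(0,b)$, then*

$$y+\tfrac{\kappa r}4\mathbb B_Y\subset F_t(S+r\mathbb B_X)\qquad\forall t\in(0,t_0).$$

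**Proof.** Choose $t_0$ so that Lemma 3.1 applies and $\omega(t)\le\kappa r/8$ for $t<t_0$. For $\|y'-y\|\le\kappa r/4$, apply Lemma 3.2 to $H=F_t+y-y'$. ∎

Let $K_1\subset K$ be a cone. We say that $F$ is *representable on $K_1$* if there are a neighborhood $U$ of $0$ and a mapping $\varphi:U\to V$, Fréchet-differentiable at $0$, such that

$$\varphi(0)=\bar x,\qquad\varphi'(0)=I,\qquad F(\varphi(x))=F(\bar x)+G(x)\quad\forall x\in U\cap K_1.$$

As in [21], no regularity of $\varphi$ is required away from $0$.

**Theorem 3.1** *Assume (H1)–(H5), and consider the condition*

$$\inf\{e(G(h),B(h,\rho))\mid h\in K_1,\ \|h\|=1\}>0\qquad\forall\rho>0. \tag{3.2}$$

*(a) If (3.2) holds, then $F$ is representable on $K_1$. If $\dim X<\infty$ and $K_1$ is closed, it suffices that every unit vector in $K_1$ be essential.*

*(b) Under (H6), every $\tilde F\in\mathcal F$ is representable on $K_1$ if, and only if, (3.2) holds.*

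**Proof of (a).** For $x\in K_1$, put

$$d(x)=\operatorname{dist}\big(\bar x+x,\ F^{-1}(F(\bar x)+G(x))\big).$$

If $F_t(z)=G(h)$, then $F(\bar x+tz)=F(\bar x)+G(th)$, and so $d(th)\le t\|z-h\|$.

Fix $\rho\in(0,1)$, and take $\kappa>0$ below the infimum in (3.2). Apply Lemma 3.3 with $b=2$ and $r\le\rho$. It gives $d(th)\le2\rho t$ for all unit $h\in K_1$ and all $t<t_0$. Thus $d(x)=o(\|x\|)$.

In the finite-dimensional variant, apply Lemma 3.3 to a certificate for $G(h)$ in $B(h,\rho)$, again with $r\le\rho$. By continuity of $G$, we get $d(th')\le3\rho t$ for all unit $h'\in K_1$ near $h$ and all $t<t_0(h)$. Compactness again gives $d(x)=o(\|x\|)$.

For small $x\in K_1\setminus\{0\}$, choose $\varphi(x)\in F^{-1}(F(\bar x)+G(x))$ within distance $d(x)+\|x\|^2$ of $\bar x+x$. For all other small $x$, put $\varphi(x)=\bar x+x$. This mapping has the required properties. ∎

Theorem 1.1(b) is the case in which the certificates are $(\{h\},0)$.

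**Proof of Theorem 2.1(a).** Given $\rho>0$, apply Lemma 3.3, with $r\le\rho$, to a certificate for $0$ in $B(h,\rho)$. For all small $t$ we obtain a zero of $F_t$ in $B(h,2\rho)$. Hence $h\in\mathcal T(F)$. For the last assertion, note that $\mathcal T(F)$ is closed, contains $0$, and lies in $\mathcal B(F)$. When $K\supset\ker A$, the inclusion $\mathcal B(F)\subset T_2$ is [21, Theorem 2.1(a)]. ∎

**Example 3.1** In Example 2.1, every $h=(s,z,u,v)\ne0$ is essential. The case $z=u=v=0$ was treated there. In the other cases, keep $s$ fixed and use Proposition 2.1 as follows.

If $(u,v)=0$ and $z\ne0$, solve the first equation of $G=G(h)$ locally for $z$. What remains is the Hopf map. If $(u,v)\neq0$, restrict $(u,v)$ to a small 3-dimensional disc on which $\mathcal H$ is a diffeomorphism. The resulting map in five real variables has local degree $\pm1$ or $\pm2$ at $h$, and we take $E=Y$.

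Hence every $F$ with this model is representable on $K_1=X$, although $\Psi(h)$ is not onto for any $h\in T_2$.

# 4 Covering Property

We now consider the estimate of Theorem 1.1(a): for some $M>0$ and all small $y\in Y$,

$$\operatorname{dist}\big(\bar x,F^{-1}(F(\bar x)+y)\big)\le M|y|_*. \tag{4.1}$$

It implies that $F$ maps neighborhoods of $\bar x$ onto neighborhoods of $F(\bar x)$. Here the certificates need not be concentrated near a point.

**Theorem 4.1** *Assume (H1)–(H5), and consider the condition*

$$\exists\, b>0:\qquad\inf\{e(y,B(0,b))\mid |y|_*=1\}>0. \tag{4.2}$$

*(a) Estimate (4.1) holds if $0$ has a certificate, and also if (4.2) holds. If $\dim Y<\infty$, it suffices that each $y$ with $|y|_*=1$ have a certificate.*

*(b) Under (H6), every $\tilde F\in\mathcal F$ satisfies an estimate of the form (4.1) if, and only if, (4.2) holds.*

**Proof of (a).** It is enough to find $b,c,t_0>0$ such that

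$$\{y\mid |y|_*=c\}\subset F_t(B(0,b+1))\qquad\forall t\in(0,t_0). \tag{4.3}$$

Indeed, for small $y\ne0$ take $t=|y|_*/c$ and solve $F_t(z)=\Lambda_t^{-1}y$ in $B(0,b+1)$. Then $F(\bar x+tz)=F(\bar x)+y$, which gives (4.1) with $M=(b+1)/c$.

If $0$ has a certificate, Lemma 3.3 gives (4.3) whenever $c+c^2\le\kappa r/4$. Under (4.2), it gives (4.3) with $c=1$. In the last case, the lemma applies uniformly on a neighborhood of each point of the compact set $\{|y|_*=1\}$, and finitely many such neighborhoods cover that set. ∎

The covering theorem of [21] corresponds to the certificate $(\{h\},0)$ for $y=0$. In finite dimensions, with $K=X$, the two parts together say that (4.1) holds throughout $\mathcal F$ exactly when each $y$ with $|y|_*=1$ has a certificate.

# 5 Necessity

If (C2) fails, some continuous perturbation removes the solutions of the model equation, but nothing is known about its derivatives. For uniform estimates, one shrinks a zero-free map by a small positive scalar function; see, e.g., [13, Lemma 3.3]. Applied to $G-y$, this would also shrink its regular part, and the change would not be small in $C^1$. We use an operator-valued factor instead, which shrinks only the directions corresponding to small singular values of $G'$.

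The first lemma is standard in operator theory; see [1].

**Lemma 5.1** *Let $p\in C_c^\infty(\mathbf R)$ be real-valued, and let $\mathcal S$ be the space of bounded self-adjoint operators on a Hilbert space. Then $[T\mapsto p(T)]_{\mathcal S}$ is bounded by a constant depending only on $p$.*

**Proof.** After complexification, $p(T)=\int\hat p(s)e^{isT}ds$ with $\hat p$ rapidly decreasing. By Duhamel's formula, the derivative of $T\mapsto e^{isT}$ is

$$\Delta\mapsto i\int_0^se^{i\tau T}\Delta\, e^{i(s-\tau)T}d\tau.$$

It has norm at most $|s|$ and is $s^2$-Lipschitzian in $T$. Integrate these bounds against $|\hat p|$. ∎

**Lemma 5.2** *Let $N$ and $W$ be separable Hilbert spaces, and let $g:N\to W$ have a 1-Lipschitzian derivative. Suppose that $\dim N<\infty$ or that $g'$ is affine. Then there is a continuous $D_0:N\to\mathcal L(W,W)$ with the following properties.*

*(a) $\frac14\mathbb B_W\subset g'(x)\mathbb B_N+D_0(x)\mathbb B_W$ for all $x\in N$.*

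*(b) Let $S\subset N$, and let $w:S\to\mathbb B_W$ be continuous and such that $g+D_0w$ has no zeros in $S$. Put $Z=\{x\in S\mid\|g(x)\|\le1\}$. Then there is $R:N\to W$ such that $g+R$ has no zeros in $S$, $[R]_N\le C$, and $R(x)=0$ whenever $\operatorname{dist}(x,Z)\ge3$.*

*The constant $C$ depends only on $N$.*

**Proof.** Below, $C$ denotes various constants depending only on $N$.

*Step 1: construction of $D_0$.* If $g'$ is affine, put $J=g'$. Otherwise, let $J$ be the convolution of $g'$ with a fixed smooth probability density supported in $\mathbb B_N$. In both cases,

$$\|J-g'\|\le1,\qquad\|J'\|\le1,\qquad\operatorname{Lip}(J')\le C. \tag{5.1}$$

Fix even functions $p,q\in C_c^\infty(\mathbf R)$ with values in $[0,1]$, such that $q=1$ on $[-2,2]$ and $p=1$ on the support of $q$. Define

$$\Sigma=(JJ^*)^{1/2},\qquad\Pi=p(\Sigma),\qquad D_0=\tfrac12q(\Sigma).$$

Then $0\le\Pi\le I$, $\Pi D_0=D_0$ and $\|D_0\|\le1/2$.

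On $W\oplus N$, consider the self-adjoint operator

$$T(x)=\begin{pmatrix}0&J(x)\\J(x)^*&0\end{pmatrix}.$$

Since $T^2=\operatorname{diag}(JJ^*,J^*J)$ and $p,q$ are even, the operators $\Pi$, $2D_0$ and $\Pi J$ are blocks of $p(T)$, $q(T)$ and $p(T)T$, respectively. Apply Lemma 5.1 to $p$, $q$ and $s\mapsto sp(s)$. With (5.1) and the chain rule, this gives

$$[\Pi]_N+[D_0]_N+[\Pi J]_N\le C. \tag{5.2}$$

No bound on $J$ itself is needed here.

*Step 2: proof of (a).* Fix $x$, and let $Q$ be the spectral projector of $\Sigma(x)$ for the interval $[0,2]$. For $v\in W$, put

$$\xi_v=J^*\Sigma^{-2}(I-Q)v,\qquad w_v=2Qv,$$

where the inverse is taken on $\operatorname{im}(I-Q)$. Then $J\xi_v+D_0w_v=v$, $\|\xi_v\|\le\|v\|/2$ and $\|w_v\|\le2\|v\|$. By (5.1), the linear operator $v\mapsto g'(x)\xi_v+D_0(x)w_v$ is within $1/2$ of the identity. Its inverse has norm at most 2, and (a) follows.

*Step 3: the part of $g$ to be shrunk.* We turn to (b). If $Z=\emptyset$, take $R=0$. Otherwise, apply Theorem 1.2 to $\min\{3,\operatorname{dist}(\cdot,Z)\}$. Compose the result with a fixed smooth nonincreasing function equal to 1 on $(-\infty,3/2]$ and to 0 on $[5/2,\infty)$. We obtain $\chi:N\to[0,1]$ such that $[\chi]_N\le C$, $\chi=1$ where $\operatorname{dist}(\cdot,Z)\le1$, and $\chi=0$ where $\operatorname{dist}(\cdot,Z)\ge3$. We claim that

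$$[\chi\Pi g]_N\le C. \tag{5.3}$$

Fix $z\in Z$ and put $u(x)=g(x)-J(x)(x-z)$. Then $\|u(z)\|\le1$ and

$$u'(x)\xi=(g'(x)-J(x))\xi-(J'(x)\xi)(x-z).$$

So $[u]_{B(z,5)}\le C$ by (5.1). Since

$$\Pi(x)g(x)=(\Pi J)(x)(x-z)+\Pi(x)u(x),$$

(5.2) gives $[\chi\Pi g]_{B(z,5)}\le C$. Every open unit ball on which $\chi$ is not identically zero lies in such a ball $B(z,5)$. Thus the bound holds on all open unit balls. Subdividing segments makes the Lipschitz bound global, which proves (5.3).

*Step 4: smoothing $w$.* First replace $w$ by $\theta(\|g\|)w$, where $\theta:\mathbf R_+\to[0,1]$ is continuous, equals 1 on $[0,1/2]$, and vanishes on $[1,\infty)$. Since $\|D_0\|\le1/2$, this creates no zeros of $g+D_0w$. So we may assume that $w=0$ on $S\setminus Z$.

For each $a\in S$, choose $r_a\in(0,1)$ such that

$$\|w(x)-w(a)\|\le\|g(x)+D_0(x)w(x)\|\qquad\forall x\in S\cap B(a,r_a). \tag{5.4}$$

By separability, countably many of these balls, with centers $a_j$, cover $S$. Let $\beta_j\ge0$ be a smooth function that is positive exactly on the $j$th ball and has $[\beta_j]_N<\infty$. Multiplying by positive constants, arrange that $\sum_j[\beta_j]_N\le1$. Put

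$$\eta=\sum_j\beta_j,\qquad v=\sum_j\beta_jw(a_j).$$

Then $[\eta]_N\le1$, $[v]_N\le1$, and $0<\eta\le1$ on $S$. Also $\chi v=v$, because $w(a_j)\ne0$ only if $a_j\in Z$.

For $x\in S$, the vector $v(x)/\eta(x)$ is an average of vectors $w(a_j)$ to which (5.4) applies. Therefore

$$\|g+D_0v/\eta\|\ge\tfrac12\|g+D_0w\|>0\quad\text{on }S. \tag{5.5}$$

*Step 5: the perturbation.* Define

$$R=-(1-\eta)\chi\Pi g+D_0v.$$

By (5.2) and (5.3), $[R]_N\le C$. Moreover, $R$ vanishes wherever $\chi$ does. Since $\chi\Pi D_0v=D_0v$, we have on $S$

$$g+R=\big(I-(1-\eta)\chi\Pi\big)\big(g+D_0v/\eta\big).$$

The first factor is self-adjoint and bounded below by $\eta I$, so it is invertible. The second is nonzero by (5.5). ∎

We now rescale this lemma and apply it to the model.

**Lemma 5.3** *Assume (H6). There is a constant $C$, and for all $b,\varepsilon>0$ there is $\kappa(b,\varepsilon)>0$, with the following property. If $U\subset B(0,b)$, $y\in Y$ and $e(y,U)<\kappa(b,\varepsilon)$, then there is $R:X\to Y_2$ such that*

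$$y\notin(G+R)(U),\qquad\|R\|\le C\varepsilon^2,\qquad\|R'\|\le C\varepsilon,\qquad\operatorname{Lip}(R')\le C.$$

*Moreover, $R$ vanishes at all points whose distance from $\{x\in U\mid\|G(x)-y\|\le L\varepsilon^2\}$ is at least $4\varepsilon$.*

**Proof.** Let $N=\ker A$. The restriction $A:N^\perp\to Y_1$ is an isomorphism. Let $x_0\in N^\perp$ satisfy $Ax_0=(I-P)y$. Define

$$g:N\to Y_2,\qquad g(z)=\frac{G(x_0+\varepsilon z)-y}{L\varepsilon^2}.$$

This mapping satisfies the assumptions of Lemma 5.2. Let $D_0$ be given by that lemma, and let $\pi$ be the orthogonal projector of $Y$ onto $Y_2$. Put

$$S=U\cap(x_0+N),\qquad D(x_0+\varepsilon z)=L\varepsilon^2D_0(z)\pi.$$

We verify (C1). Let $x=x_0+\varepsilon z\in S$ and $v\in\mathbb B_Y$. Solve $A\xi_1=(I-P)v$ in $N^\perp$. Then $v_2=v-\Psi(x)\xi_1$ lies in $Y_2$. For the given model, $\|\xi_1\|$ and $\|v_2\|$ are bounded in terms of $b$ alone. By Lemma 5.2(a), $v_2=g'(z)\zeta+D_0(z)w$ with $\zeta\in N$, $w\in Y_2$ and $\|\zeta\|,\|w\|\le4\|v_2\|$. Thus

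$$v=\Psi(x)\Big(\xi_1+\frac{\zeta}{L\varepsilon}\Big)+D(x)\frac{w}{L\varepsilon^2}.$$

So (C1) holds with a constant $\kappa(b,\varepsilon)>0$ independent of $y$ and $U$.

If $e(y,U)<\kappa(b,\varepsilon)$, then (C2) must fail for some continuous $w:S\to\mathbb B_Y$. Apply Lemma 5.2(b) on the set $(S-x_0)/\varepsilon$ to the function $z\mapsto\pi w(x_0+\varepsilon z)$, and call the resulting mapping $R_0$. Fix a smooth real function $\beta$ with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. Set

$$R(x_0+\varepsilon(z+\zeta))=L\varepsilon^2\beta(\|\zeta\|^2)R_0(z),\qquad z\in N,\ \zeta\in N^\perp.$$

The bounds and the vanishing property follow from those of $R_0$. On $S$ we have $G+R\ne y$ by construction. On $U\setminus S$ we have $(I-P)(G+R)(x)=Ax\ne(I-P)y$. ∎

It remains to place these perturbations at different scales.

**Lemma 5.4** *Assume (H6). Let $0<a\le b_k$ and $\varepsilon_k\to0+$. Suppose that the mappings $R_k:X\to Y_2$ vanish outside $\{a\le\|x\|\le b_k\}$ and satisfy $\|R_k\|\le C\varepsilon_k^2$, $\|R_k'\|\le C\varepsilon_k$ and $\operatorname{Lip}(R_k')\le C$. Then there are $\tilde F\in\mathcal F$ and $t_k\to0+$ such that*

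$$\tilde F_{t_k}=G+R_k\quad\text{on }\{a/2\le\|x\|\le b_k\}.$$

**Proof.** Choose $t_k>0$ with $t_{k+1}b_{k+1}\le t_ka/4$, and put

$$R(x)=\sum_kt_k^2R_k(x/t_k),\qquad\tilde F(\bar x+x)=F(\bar x)+G(x)+R(x). \tag{5.6}$$

The terms are supported in disjoint annuli that accumulate only at $0$. On the $k$th annulus,

$$\|R(x)\|\le C\varepsilon_k^2\|x\|^2/a^2,\qquad\|R'(x)\|\le C\varepsilon_k\|x\|/a.$$

Hence $R'(0)=0$ and $R'(x)=o(\|x\|)$. The derivative $R'$ is continuous, and locally $C$-Lipschitzian off $0$, so it is $C$-Lipschitzian on $X$. Since $G'=\Psi$ is Lipschitzian, $\tilde F\in\mathcal F$.

On $\{t_ka/2\le\|x\|\le t_kb_k\}$, only the $k$th term of $R$ can be nonzero. As $\Lambda_t=t^2I$ on $Y_2$, the stated identity follows. ∎

In each of the three theorems, the "if" part of (b) is part (a) applied to $\tilde F$. We prove the "only if" parts.

**Proof of Theorems 2.1(b) and 3.1(b).** If $h\notin T_2$, then $h$ is not tangent for any member of $\mathcal F$, by [21, Theorem 2.1(a)]. This class is nonempty, since it contains $F(\bar x)+G(\cdot-\bar x)$. So suppose either that $h\in T_2\setminus\{0\}$ is not essential, or that (3.2) fails. Put $\ell=\|h\|$ in the first case and $\ell=1$ in the second.

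The failure occurs for some $\rho>0$. Since $e$ is monotone in its second argument, we may take $\rho\le\ell/4$. Let $\varepsilon_k\to0+$ with $4\varepsilon_k\le\rho$. There are vectors $h_k$ of norm $\ell$ such that

$$e(G(h_k),B(h_k,\rho))<\kappa(2\ell,\varepsilon_k).$$

Here $h_k=h$ in the first case, and $h_k\in K_1$ in the second.

Lemma 5.3 gives $R_k$, vanishing outside $B(h_k,2\rho)$, such that $G+R_k$ omits the value $G(h_k)$ on $B(h_k,\rho)$. Apply Lemma 5.4 with $a=\ell/2$ and $b_k=3\ell/2$. Then

$$\operatorname{dist}\big(\bar x+t_kh_k,\ \tilde F^{-1}(F(\bar x)+G(t_kh_k))\big)\ge\rho t_k\qquad\forall k.$$

In the first case, this says that $h\notin\mathcal T(\tilde F)$. In the second, it excludes any representation with $\varphi(x)=\bar x+x+o(\|x\|)$. ∎

**Proof of Theorem 4.1(b).** Suppose that (4.2) fails. Choose $c>0$ such that $|y|_*=1$ implies $\|y\|\ge c$. Choose $a>0$ such that $\|G\|\le c/2$ on $B(0,2a)$. Let $\varepsilon_k\to0+$ with $4\varepsilon_k\le a$ and $L\varepsilon_k^2<c/2$. There are $y_k$ such that

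$$|y_k|_*=1,\qquad e(y_k,B(0,k))<\kappa(k,\varepsilon_k).$$

The set where $\|G-y_k\|\le L\varepsilon_k^2$ does not meet $B(0,2a)$. So Lemma 5.3 gives $R_k$, vanishing outside $\{a\le\|x\|\le k+a\}$, such that $G+R_k$ omits $y_k$ on $B(0,k)$.

Apply Lemma 5.4 with $b_k=k+a$. Then $\tilde F_{t_k}$ omits $y_k$ on $\{a/2\le\|x\|<k\}$. For large $k$ it also omits $y_k$ on $B(0,a/2)$, where it converges uniformly to $G$. Hence

$$\operatorname{dist}\big(\bar x,\tilde F^{-1}(F(\bar x)+\Lambda_{t_k}y_k)\big)\ge kt_k=k\,|\Lambda_{t_k}y_k|_*$$

for large $k$. Thus $\tilde F$ satisfies no estimate of the form (4.1). ∎

**Remark 5.1** If $\Psi$ is affine, the mapping (5.6) is twice Fréchet-differentiable at $\bar x$. So for quadratic models the three equivalences remain true if $\mathcal F$ is restricted to such mappings. The mapping (5.6) need not be of class $C^2$, and we do not claim necessity within smoother classes. Note also that the converses concern the tangent cone and the estimate (4.1). We prove no converse for the contingent cone, or for covering without an estimate.

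# 6 A Finite Test for Semialgebraic Models

In this section $X$ and $Y$ are finite-dimensional and $K=X$. We show that for the tangent cone formula of a semialgebraic model, 2-regularity and the certificates of Proposition 2.1 are all that is needed.

Call $h$ *ordinary* if, near $h$, the set $Z=G^{-1}(G(h))$ is a $C^1$ submanifold on which $\operatorname{rank}\Psi$ is constant. For such $h$, let $\pi$ be the projector, parallel to $\operatorname{im}\Psi(h)$, onto a complement $E$ of that image. The map $u=(I-\pi)(G-G(h))$ into $\operatorname{im}\Psi(h)$ is a submersion near $h$. So there are $C^1$ coordinates $(u,a,b)$, centered at $h$, in which

$$Z=\{u=0,\ b=0\},\qquad b\in\mathbf R^k,\qquad k=\dim\ker\Psi(h)-\dim Z.$$

Let $g(a,b)\in E$ be the value of $G-G(h)$ at the point $(0,a,b)$. It vanishes exactly when $b=0$. For $k\ge1$, the restriction of $g(0,\cdot)$ to a small sphere is a map $\mathbb S^{k-1}\to E\setminus\{0\}$, which we call the *reduced link*. We call $h$ *nontrivial* if either $E=\{0\}$, or $k\ge1$ and the reduced link is not null-homotopic.

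**Theorem 6.1** *Let $h$ be ordinary. If $h$ is nontrivial, then all points of $Z$ near $h$ are essential. Otherwise, no point of $Z$ near $h$ is essential.*

In particular, nontriviality does not depend on the choices made above.

**Proof.** If $E=\{0\}$, then $\Psi$ is onto near $h$. If the reduced link is not null-homotopic, then neither is $g(a,\cdot)$ on $\{\|b\|=\delta\}$, for small $a$ and $\delta$. Also $\operatorname{im}\Psi+E=Y$ near $h$. So Proposition 2.1 applies to each disc $\{(0,a,b)\mid\|b\|\le\delta\}$. This proves the first assertion.

Suppose now that $h$ is not nontrivial. Fix a small closed coordinate box $O=\{\|u\|,\|a\|,\|b\|\le\sigma\}$. We construct $E$-valued maps $\tilde g(a,b)$ without zeros that are arbitrarily $C^1$-close to $g$ on $\{\|a\|,\|b\|\le\sigma\}$.

If $k=0$, then $g=0$, and a small nonzero constant will do. Let $k\ge1$. At a point $(0,a,0)$, the rank of $G'$ equals $\operatorname{rank}\Psi(h)+\operatorname{rank}g'(a,0)$. Since $h$ is ordinary,

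$$g(a,0)=0,\qquad g'(a,0)=0. \tag{6.1}$$

Let $0<\delta<\sigma/3$. The restriction of $g$ to $\{\|a\|\le\sigma,\ \|b\|=\delta\}$ is null-homotopic in $E\setminus\{0\}$, so it extends without zeros over $\|b\|\le\delta$. Subtracting $g$, extending by zero and approximating uniformly, we obtain a smooth $E$-valued map $v$ that vanishes for $\|b\|\ge2\delta$ and is such that $g+v$ has no zeros.

Fix a smooth $\chi:\mathbf R^k\to[0,1]$ equal to 1 for $\|b\|\le2$ and to 0 for $\|b\|\ge3$. For $\eta\in(0,1)$, the map

$$\tilde g=\big(1-(1-\eta)\chi(b/\delta)\big)(g+v)=g-(1-\eta)\chi(b/\delta)g+\eta v$$

has no zeros. By (6.1) and uniform continuity of $g'$, the $C^1$ norm of $\chi(b/\delta)g$ tends to zero with $\delta$. Choosing first $\delta$ and then $\eta$, we make $\tilde g-g$ arbitrarily small in $C^1$.

Put $H=G+(\tilde g-g)(a,b)$ on $O$. The equation $H=G(h)$ forces $u=0$ and then $\tilde g(a,b)=0$, so it has no solution. But $H$ is arbitrarily $C^1$-close to $G$. If a point of $Z$ interior to $O$ were essential, we could take a certificate in a small ball about it. Lemma 3.2, with $r\le\kappa/(8L)$ small, would then give a solution in $O$. This is a contradiction. ∎

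**Corollary 6.1** *Let $X$ and $Y$ be finite-dimensional, $K=X$, and $G$ semialgebraic. There are finitely many ordinary points $h_1,\dots,h_q\in T_2\setminus\{0\}$ such that*

$$\mathcal T(\tilde F)=\mathcal B(\tilde F)=T_2\qquad\forall\tilde F\in\mathcal F$$

*if, and only if, each $h_i$ is nontrivial.*

**Proof.** The set $T_2\setminus\{0\}$ and the sets on which $\Psi=G'$ has a given rank are semialgebraic. So $T_2\setminus\{0\}$ has a finite stratification into connected smooth submanifolds, satisfying the frontier condition, with $\operatorname{rank}\Psi$ constant on each stratum [10, Section 9.1].

Consider the strata that do not lie in the closure of another stratum. They are relatively open, their union is dense, and their points are ordinary. Choose one point $h_i$ in each. By Theorem 6.1 and connectedness, such a stratum consists of essential points if $h_i$ is nontrivial, and contains none otherwise. Now apply Theorem 2.1. ∎

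When $\dim E=1$, nontriviality means that $k=1$ and $g(0,\cdot)$ changes sign. When $k=\dim E\geq 2$, it means that the degree is nonzero. For $k<\dim E$ it never holds. The next example shows that the higher homotopy groups cannot be avoided.

**Example 6.1** Let $\alpha:\mathbb S^{k-1}\to\mathbb S^{m-1}$ be any smooth map. On $\mathbf R\times\mathbf R^k$, put $G(s,b)=\|b\|^2\alpha(b/\|b\|)$, with $G(s,0)=0$. This mapping has a Lipschitzian derivative and is its own model at $0$. The cone $T_2$ is the $s$-axis, $\Psi$ vanishes on it, and the reduced link is a positive multiple of $\alpha$. So the tangent cone formula holds throughout $\mathcal F$ exactly when $\alpha$ is not null-homotopic.

# 7 Optimality Conditions

Finally, consider minimizing a function $f$ subject to $F(x)=0$. Certificates give a primal necessary condition that extends [21, Theorem 5.1].

**Theorem 7.1** *Assume (H1)–(H5). Let $\bar x$ be a local solution, and let $f$ be Fréchet-differentiable at $\bar x$. Then every certificate $(S,D)$ for $0$ satisfies*

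$$\sup_{x\in S}\langle f'(\bar x),x\rangle\ge0.$$

*In particular, $\langle f'(\bar x),h\rangle\ge0$ for every essential $h\in T_2$.*

**Proof.** Otherwise, there are $c>0$ and a small $r>0$ such that $\langle f'(\bar x),x\rangle\le-c$ on the bounded set $S+r\mathbb B_X$. By Lemma 3.3, this set contains a zero $z_t$ of $F_t$ for each small $t$. The point $\bar x+tz_t$ is feasible, and $f(\bar x+tz_t)\le f(\bar x)-ct+o(t)$, which contradicts optimality. The last assertion follows by taking certificates in $B(h,\rho)$ and letting $\rho\to0$. ∎

These results apply to the reformulation of complementarity constraints used in [21, Section 6], namely $F_i=2g_iv_i-(\min\{0,g_i+v_i\})^2$; see also [22, 17]. Suppose that $g$ has a Lipschitzian derivative and is twice differentiable at $\bar x$. Then the directional derivative of $F'$ is piecewise linear, so $G$ is semialgebraic. This does not require the linear independence assumption (6.5) made in [21]. Corollary 6.1 therefore gives a finite sufficient test for the tangent cone to the feasible set to equal $T_2$. Its necessity part refers to all mappings with the same model, including those that do not come from complementarity systems.
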